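# Direct Determination of Many Smoothing Parameters for Additive Penalized Splines: An Asymptotic Oracle Inequality

Claude

*Autonomous unpublished manuscript*

An additive penalized spline with $d$ components has $d$ smoothing parameters, so the cost of a grid search is exponential in $d$. We give a direct rule whose cost is linear in $d$ and compare it with the best joint choice. The benchmark is the smallest MISE over all deterministic parameter vectors with at most $(1-\delta)n$ effective degrees of freedom, for any fixed $\delta>0$. For a penalty of order $m$, the integrated squared error of the rule is at most $1+o_P(1)$ times this benchmark, plus $o_P((d/n)^\beta)$ for every $\beta<4m/(4m+1)$. We allow up to $n^{1-a}$ components, each with between $n^a$ and $n^{1/2-a}$ knots. The errors are homoscedastic, and the regression function is restricted in size but need not be smooth. The design distribution is unknown and satisfies weak dependence conditions that hold for well-conditioned Gaussian copulas. The result covers degrees of freedom proportional to $n$. In that regime, tuning each component as if the others were known can lose an arbitrarily large factor.

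## 1. Introduction

The penalized splines of Eilers and Marx [1] combine a B-spline basis with a difference penalty. In the additive version (Marx and Eilers [2]), every covariate has its own smoothing parameter, and the mean integrated squared error (MISE) depends on all of them jointly.

For one parameter, selection by $C_p$ or generalized cross-validation has a sharp theory (Li [3] and Kneip [4]). For several, the criteria are usually minimized by Newton-type methods (Gu and Wahba [5] and Wood [6]), which do not guarantee a global optimum. Opsomer and Ruppert [7] and Mammen and Park [8] developed bandwidth selectors for kernel backfitting with a fixed number of smooth components. Bay and Yearick [9] proposed a plug-in choice of one common spline resolution, based on a power law for the risk. For ridge regression with dimension proportional to $n$, Ignatiadis and Lolas [10] reduced the choice of several penalties to the choice of one noise level. They proved optimality for a fixed number of groups under a random effects model.

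Our starting point is the direct method of Yoshida [11]. It replaces the grid search by $d$ univariate plug-in calculations and one final fit. Its motivation is that each component behaves asymptotically as in a univariate regression; Horowitz et al. [12] and Gregory et al. [13] prove related oracle properties. The theory in [11] gives the order of a population smoothing parameter, and the comparison with a joint search is made by simulation. It leaves open whether a componentwise rule can be as accurate as the best joint choice.

We show that it can, up to a small remainder, for weakly dependent covariates and away from interpolation. The univariate calculation needs two corrections:

- The error variance is replaced by the prediction error of the whole model, which is $\sigma^2$ plus the optimal risk.
- The resulting parameter is multiplied by $1-\mathrm{df}/n$, where df is the total degrees of freedom.

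The components thus interact only through a few scalars. Everything needed can be estimated from a vanishing fraction of the sample, without solving any penalized additive least squares problem. Theorem 3 gives the resulting oracle inequality with leading constant one. One rule covers fixed $d$, growing $d$, bases with more than $n$ elements, and models in which the optimal risk does not tend to zero. To our knowledge, no polynomial-time selector of a growing number of spline smoothing parameters was previously known to have such a guarantee.

The proof uses a risk formula that is known for ridge regression from Dobriban and Wager [14], Hastie et al. [15], Cheng and Montanari [16], and Misiakiewicz and Saeed [17]. Their independence or tail assumptions are not suited to spline features, since a normalized B-spline on $K$ knots has fourth moment of order $K$. We therefore prove the formula in our setting. We borrow the idea of adding one observation at a time from [16], and the barrier method from Batson et al. [18] and Srivastava and Vershynin [19]. The main new steps are the separation of the risk for dependent covariates and its estimation simultaneously over the whole $d$-dimensional grid.

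Section 2 defines the estimator and states the assumptions. Section 3 separates the risk, and Section 4 gives the rule and the main theorem. Section 5 contains two examples and Section 6 a discussion. All proofs are in the appendix.

## 2. Additive Penalized Spline Estimator

We observe $n$ independent copies of $(X,Y)$, where $X\in[0,1]^d$ and

$$Y=f(X)+\varepsilon,\qquad f(X)=\mu+\sum_{j=1}^d f_j(X_j),\qquad Ef_j(X_j)=0. \tag{1}$$

The error is independent of $X$. It has a fixed distribution with mean zero, variance $\sigma^2>0$, and finite fourth moment. The dimension $d$, the function $f$, and the law of $X$ may depend on $n$. We write $\|g\|^2=Eg(X)^2$ and $\omega=d/n$.

Fix integers $1\le m\le p$. Let $V$ be the space spanned on $[0,1]$ by the degree $p$ B-splines with knots $k/K$, $k\in\mathbb Z$. For $s\in V$ with coefficient vector $\mathbf b$, put $J(s)=K^{2m-1}|D_m\mathbf b|^2$. Here $D_m$ is the $m$th difference matrix and $|\cdot|$ is the Euclidean norm. Let $\mathcal S$ consist of the functions $s=\sum_js_j(x_j)$ with $s_j\in V$, and write $J_\lambda(s)=\sum_j\lambda_jJ(s_j)$. The estimator and its MISE are

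$$\hat f_\lambda\in\operatorname*{argmin}_{s\in\mathcal S}\ \sum_{i=1}^n\{Y_i-s(X_i)\}^2+J_\lambda(s),\qquad \mathrm{MISE}(\lambda)=E\|\hat f_\lambda-f\|^2. \tag{2}$$

In the following assumptions, $a,\alpha,C_0$ are fixed positive constants. The $g_j$ are arbitrary square integrable functions with $Eg_j(X_j)=0$.

**(A1)** $d\le n^{1-a}$, $\ n^a\le K\le n^{1/2-a}$, $\ \sum_j\|f_j\|^2\le C_0$, and $\sum_j\|f_j\|_\infty^2\le C_0K$.

**(A2)** Each $X_j$ has a density between $1/C_0$ and $C_0$, and $\sum_j\|g_j\|^2\le C_0\|\sum_jg_j\|^2$.

**(A3)** $\operatorname{Var}F(X)\le C_0\sum_jE\operatorname{Var}\{F(X)\mid X_l,\ l\ne j\}$ for all square integrable $F$.

**(A4)** The functions $\psi_j(x)=E\{\sum_{l\ne j}g_l(X_l)\mid X_j=x\}$ satisfy, for every $L\ge1$,

$$\sum_j\inf_{\tilde\psi}\big\{\|\psi_j-\tilde\psi\|^2+L^{-2}\|\tilde\psi'\|^2\big\}\le C_0L^{-2\alpha}\sum_j\|g_j\|^2,$$

where $\tilde\psi$ ranges over absolutely continuous functions of $x_j$.

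Condition (A2) bounds concurvity, and (A3) is the Efron–Stein inequality up to a constant. Condition (A4) says that conditional expectation gains some positive amount of smoothness. Section 5 verifies these conditions for Gaussian copulas.

For $\kappa\in(0,\infty)^d$, let $f_\kappa$ minimize $\|f-s\|^2+J_\kappa(s)$ over $\mathcal S$. Let $S_\kappa$ be the linear map $f\mapsto f_\kappa$ restricted to $\mathcal S$. Define

$$B(\kappa)=\|f-f_\kappa\|^2,\quad u(\kappa)=\frac{\operatorname{tr}S_\kappa}{n},\quad v(\kappa)=\frac{\operatorname{tr}S_\kappa^2}{n},\quad R(\kappa)=\frac{B(\kappa)+\sigma^2v(\kappa)}{1-v(\kappa)}. \tag{3}$$

For large $n$, each $\lambda\in(0,\infty)^d$ has a unique *effective parameter* $\kappa$ satisfying

$$\lambda=n\{1-u(\kappa)\}\kappa. \tag{4}$$

Indeed, $t+u(\lambda/(nt))$ is continuous and increasing in $t$, is $O(\omega)$ as $t\downarrow0$, and exceeds one at $t=1$. We call $nu(\kappa)$ the effective degrees of freedom. Fix $\delta\in(0,1)$ and put

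$$\Lambda_\delta=\{\lambda:u(\kappa)\le1-\delta\},\qquad R^*=\inf\{R(\kappa):u(\kappa)\le1-\delta\}.$$

If $\dim\mathcal S\le(1-\delta)n$, as happens for fixed $d$ and large $n$, then $\Lambda_\delta=(0,\infty)^d$.

## 3. Separation of the Risk

The first theorem identifies $R$ as the quantity to minimize.

**Theorem 1.** *Assume (A1)–(A3) and fix $\beta\in(0,1)$. For every deterministic sequence $\lambda\in\Lambda_\delta$, with effective parameter $\kappa$,*

$$\|\hat f_\lambda-f\|^2=R(\kappa)+o_P\big(R(\kappa)+\omega^\beta\big).$$

*Consequently $\inf_{\lambda\in\Lambda_\delta}\mathrm{MISE}(\lambda)\ge R^*-o(R^*+\omega^\beta)$.*

For dependent covariates, neither $B$ nor $v$ is a sum over components. We compare them with univariate quantities.

A *working variance* for $X_j$ is a quadratic form on $V$ that equals $\operatorname{Var}s(X_j)$ up to a factor $1+O(n^{-1/5})$, uniformly in $s$ and $j$. Let $N=K+p-1$. Following Demmler and Reinsch [20], choose centered splines $\phi_{j1},\dots,\phi_{jN}$ that are orthonormal for the working variance and diagonalize $J$. Denote the eigenvalues by $\rho_{j1}\le\dots\le\rho_{jN}$. Let $\phi_{jk}$, $k>N$, be an orthonormal basis of the orthogonal complement of $V$ in $L^2(X_j)$, and expand $f_j=\sum_k\theta_{jk}\phi_{jk}$.

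Put $w_{jk}=(1+\kappa_j\rho_{jk})^{-1}$ for $k\le N$ and $w_{jk}=0$ for $k>N$. Define

$$B_j(\kappa_j)=\sum_k(1-w_{jk})^2\theta_{jk}^2,\qquad u_j(\kappa_j)=\frac1n\sum_kw_{jk},\qquad v_j(\kappa_j)=\frac1n\sum_kw_{jk}^2.$$

Let $B^\circ,u^\circ,v^\circ$ be their sums over $j$, and put

$$R^\circ=\frac{B^\circ+\sigma^2v^\circ}{1-v^\circ},\qquad \bar\kappa=\omega^{2m/(4m+1)}.$$

**Theorem 2.** *Assume (A1)–(A4) and fix $0<\beta<4m/(4m+1)$. Uniformly in $\kappa$ and in the working variances, $u(\kappa)=u^\circ(\kappa)+o(1)$ and the following hold.*

*(a) If $\max_j\kappa_j\le2\bar\kappa$ and $u^\circ(\kappa)\le1-\delta$, then $R(\kappa)\le(1+o(1))R^\circ(\kappa)+o(\omega^\beta)$.*

*(b) If $u(\kappa)\le1-\delta$ and $\kappa'_j=\min(\kappa_j,\bar\kappa)$, then $u^\circ(\kappa')\le1-\delta+o(1)$ and $R^\circ(\kappa')\le(1+o(1))R(\kappa)+o(\omega^\beta)$.*

It is therefore enough to minimize $R^\circ$ over $(0,\bar\kappa]^d$. Ignore the constraint on $u^\circ$ for the moment. Let $\kappa$ minimize $R^\circ$ among points with $v^\circ<1$, and put $\tau=\sigma^2+R^\circ(\kappa)$. Then $\sigma^2+B^\circ+\tau v^\circ\ge\tau$ everywhere, with equality at $\kappa$. Hence

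$$\kappa_j\ \text{minimizes}\ B_j+\tau v_j,\qquad j=1,\dots,d. \tag{5}$$

This is a univariate MISE with error variance $\tau$. Equations (5) and (4) are the two corrections described in the introduction.

## 4. Direct Determination of the Smoothing Parameters

Put $\ell=\log n$ and $n_0=\lfloor n/\ell\rfloor$. Reserve one batch of $n_0$ observations and three batches of $n_0$ pairs of observations. The other $n_1=n-7n_0$ observations are used for the final fit.

*Step 1 (bases).* Compute $\phi_{jk}$ and $\rho_{jk}$, $k\le N$, using the empirical variances of the first batch as working variances. Let $\phi(X)\in\mathbb R^{dN}$ collect these functions. Replace each reserved pair by

$$\zeta=\{\phi(X)-\phi(X')\}/\sqrt2,\qquad y=(Y-Y')/\sqrt2.$$

This removes $\mu$ and the unknown centering constants.

*Step 2 (pilot).* Divide the first batch of pairs into $\lceil\ell^3\rceil\lceil\ell^2\rceil$ equal groups, discarding leftovers. Start from $b=0$ and make $\lceil\ell^3\rceil$ updates. For each update, take $\lceil\ell^2\rceil$ unused groups and let $\hat\gamma$ be the coordinatewise median of the group means of $\zeta(y-\zeta^Tb)$. Replace $b$ by $b+\hat\gamma/\ell$, soft-thresholded at level $\ell^4/\sqrt n$.

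*Step 3 (criterion).* Let $\gamma^{(1)}$ and $\gamma^{(2)}$ be the means of $\zeta(y-\zeta^Tb)$ in the two remaining batches. Let $\hat\sigma^2$ be the mean of $(y-\zeta^Tb)^2$ in one of them, minus $\gamma^{(1)T}\gamma^{(2)}$. Put

$$\hat B_j(\kappa_j)=\sum_{k\le N}(1-w_{jk})^2\big(b_{jk}+\gamma^{(1)}_{jk}\big)\big(b_{jk}+\gamma^{(2)}_{jk}\big),\qquad \hat F(\kappa)=\frac{\hat\sigma^2+\sum_j\hat B_j(\kappa_j)}{1-v^\circ(\kappa)}.$$

*Step 4 (univariate minimizations).* Let $\mathcal G=\{\bar\kappa e^{-i/\ell}:i=0,\dots,\lceil\ell^3\rceil\}$. Given $\tau$ and $\nu\ge0$, choose each $\kappa_j\in\mathcal G$ separately to minimize

$$\hat B_j+\tau v_j+\nu u_j. \tag{6}$$

If $\nu=0$ gives $u^\circ\le1-\delta/2$, call the result $\kappa[\tau]$. Otherwise increase $\nu$, so that the minimizers move up the grid at finitely many breakpoints. Make these moves one component at a time, and let $\kappa[\tau]$ be the last vector with $u^\circ>1-\delta/2$.

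Start from $\kappa=(\bar\kappa,\dots,\bar\kappa)$ and iterate $\kappa\leftarrow\kappa[\hat F(\kappa)]$ for $\lceil\ell^2\rceil$ rounds. Let $\hat\kappa$ be the visited vector with the smallest $\hat F$.

*Step 5 (final fit).* Let $\hat f$ be the estimator (2), computed from the remaining $n_1$ observations with

$$\hat\lambda_j=\{n_1-nu^\circ(\hat\kappa)\}\hat\kappa_j. \tag{7}$$

If a step is undefined, set $\hat f=0$. Under our assumptions this has probability tending to zero.

**Theorem 3.** *Assume (A1)–(A4). For every fixed $\delta\in(0,1)$ and $0<\beta<4m/(4m+1)$, we have $\|\hat f-f\|^2\le R^*+o_P(R^*+\omega^\beta)$. In particular,*

$$\|\hat f-f\|^2\le\{1+o_P(1)\}\inf_{\lambda\in\Lambda_\delta}\mathrm{MISE}(\lambda)+o_P\big((d/n)^\beta\big). \tag{8}$$

*Computing $\hat\lambda$ takes $d$ generalized eigendecompositions of order $N$ and $O(nd)$ further operations.*

The remainder is negligible whenever the optimal MISE is at least $(d/n)^\beta$ for some $\beta<4m/(4m+1)$. This includes risks of the Sobolev order $(d/n)^{2m/(2m+1)}$ and all larger risks. A small change of the penalty makes the remainder almost parametric.

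**Corollary 4.** *Assume (A1)–(A4), and fix $\beta\in(0,1)$ and $0<c_0<\min(a,1-\beta)$. In Steps 3–5, including the final penalty, replace $\rho_{jk}$ by zero for $k\le\lceil\omega^{-c_0}\rceil$, and take $\bar\kappa=1$. Then (8) holds for this $\beta$, with the benchmark still defined by the original penalty.*

*Remark 5.* The rule of Theorem 3 does not use $a$, $\alpha$, $\beta$, $C_0$, $\sigma^2$, or the law of $X$. It estimates no derivatives. It also avoids a regression spline pilot, which is unavailable when $\dim\mathcal S>n$.

*Remark 6.* The algorithmic ingredients are standard. Step 2 combines iterative thresholding (Daubechies et al. [21]) with the median of means (see Lugosi and Mendelson [22]). Step 3 uses a one-step correction in the spirit of Zhang and Zhang [23]. Step 4 combines the iteration of Dinkelbach [24] with the multiplier argument of Everett [25].

## 5. Examples

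The first example shows that the assumptions allow correlations that do not vanish as $n$ grows.

**Proposition 7.** *Suppose that the marginal densities of $X$ are uniformly bounded away from zero and infinity. Suppose also that $X$ has a Gaussian copula whose correlation matrix has eigenvalues in a fixed compact subset of $(0,\infty)$. Then (A2)–(A4) hold with constants independent of $d$.*

The second shows that the corrections cannot be dropped. Define the uncorrected rule by $\lambda_j^{\rm uni}=n\operatorname{argmin}_{\kappa_j}(B_j+\sigma^2v_j)$, computed from the true $f_j$, $\sigma^2$, and marginal variances. It is the ideal form of tuning each component as if the others were known.

**Proposition 8.** *For every $\gamma\in(0,1)$, there are models satisfying (A1)–(A4), with independent uniform covariates, in which*

$$\|\hat f_{\lambda^{\rm uni}}-f\|^2\ge\frac{1-o_P(1)}{2(1-\gamma)},\qquad \|\hat f-f\|^2\le2+o_P(1),$$

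*where $\hat f$ uses $\delta=(1-\gamma)/2$.*

## 6. Discussion

Under (A1)–(A4), the joint choice of $d$ smoothing parameters reduces to univariate problems with a common noise level, and the data-driven solution satisfies (8). This gives an oracle justification for the approach of [11] and shows how it must be corrected in large models.

The result has limits. Inequality (8) holds in probability. Its benchmark ranges over deterministic parameters, which may depend on $f$, and it excludes nearly interpolating fits. The sample splitting and the powers of $\log n$ were chosen for the proof, and we make no claim about small samples. Heteroscedastic errors and generalized additive models remain to be treated.

## Appendix

Throughout, $n$ is large, and $c,C$ are positive constants that may change from line to line. By equivariance we take $\mu=0$. The symbols $\|\cdot\|_{\rm op}$ and $\|\cdot\|_F$ denote the operator and Frobenius norms, and $\|\cdot\|_2,\|\cdot\|_4$ denote moment norms.

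Identify a centered additive function with its coefficients in the basis $(\phi_{jk})$, and let $\Sigma$ be the covariance operator of this basis. By (A2) and (A3), $cI\preceq\Sigma\preceq CI$. Let $\Pi$ retain the coordinates $k\le N$, and let $H=H_L$ retain those with $k>L$.

We use the following standard spline facts (see Schumaker [26]). For $s\in V$,

$$J(s)\asymp\|s^{(m)}\|^2,\qquad \|s\|_\infty^2\le CK\|s\|^2,\qquad J(s)\le CK^{2m}\|s\|^2.$$

There is also a linear map $I_K$ into $V$ with $\|g-I_Kg\|\le CK^{-m}\|g^{(m)}\|$ and $J(I_Kg)\le C\|g^{(m)}\|^2$.

**Lemma A.1.** *We have $\rho_{jk}=0$ for $k<m$ and $\rho_{jk}\asymp k^{2m}$ for $m\le k\le N$. Under (A4), $\|H_L(\Sigma-I)\|_{\rm op}\le C(L^{-\alpha}+n^{-1/5})$ for $m\le L\le K$.*

*Proof.* The null space of $J$ consists of the polynomials of degree below $m$. On the Sobolev space modulo constants, the quotient $\|g^{(m)}\|^2/\operatorname{Var}g$ has $k$th eigenvalue of order $k^{2m}$ for $k\ge m$. Restriction to $V$ can only increase eigenvalues, which gives the lower bound. For the upper bound with $k\le cK$, apply the minimax principle to the image under $I_K$ of the span of $\cos(\pi ix)$, $1\le i\le k$. For larger $k$, use $J(s)\le CK^{2m}\|s\|^2$.

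Given $\tilde\psi$, truncate its cosine series at frequency $L$ and apply $I_K$. The resulting spline $s$ satisfies $\|\tilde\psi-s\|\le C\|\tilde\psi'\|/L$ and $J(s)\le CL^{2m-2}\|\tilde\psi'\|^2$. After centering, $|H_Ls|^2\le CL^{-2m}J(s)$. Hence

$$|H_L\psi_j|\le C\big(\|\psi_j-\tilde\psi\|+\|\tilde\psi'\|/L\big).$$

The diagonal blocks of $\Sigma$ are $I+O(n^{-1/5})$. Therefore $(\Sigma-I)g$ differs from the coefficient vector of $(\psi_j)_j$ by $O(n^{-1/5}|g|)$. Now apply (A4). □

**Lemma A.2.** *Let $z$ be an orthonormal basis of $\mathcal S$ evaluated at $X$, and let $h=(f-s)(X)$ with $s\in\mathcal S$. For symmetric $A$,*

$$\operatorname{Var}(z^TAz)\le CK\|A\|_F^2,\qquad \operatorname{Var}(h^2)\le CK\|h\|_2^2(1+\|h\|_2^2).$$

*The same bounds hold with $z$ replaced by $\zeta$ and $h$ by $\{h(X)-h(X')\}/\sqrt2$.*

*Proof.* The vector $z$ is a bounded linear transform of $(1,\phi(X))$, so we may take $z=(1,\phi(X))$. Resample $X_j$ given the other coordinates, and mark the new values by a star. Then $z-z^*$ is supported on block $j$ and has squared length at most $CK$. Thus

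$$E\{(z-z^*)^TA(z+z^*)\}^2\le CK\,E|(Az)_j|^2.$$

Sum over $j$ and use (A3) and $E|Az|^2\le C\|A\|_F^2$.

Similarly, $E(h^2-h^{*2})^2\le16\|h_j\|_\infty^2\|h\|_2^2$, where $h_j=f_j-s_j$ with $s_j$ centered. By (A1) and (A2), $\sum_j\|h_j\|_\infty^2\le CK(1+\|h\|_2^2)$.

For pairs, $\operatorname{Var}F\le E\operatorname{Var}(F\mid X)+E\operatorname{Var}(F\mid X')$ shows that $(X,X')$ satisfies (A3), and the same argument applies. □

**Lemma A.3.** *Let $z$ be an orthonormal basis of $\mathcal S$ evaluated at $X$. Let $M\succ0$ be nonrandom, put $q_i=\operatorname{tr}M^{-i}$, and suppose that $q_1\le2$ and $q_2\le C/n$. Let $t\in[\delta,1]$, $\vartheta\in[0,1]$, and $x=(t+q_1)^{-1}$. When $M$ is replaced by $M-\vartheta I+zz^T/t$, the changes $\Delta q_i$ satisfy, uniformly,*

$$E\Delta q_1=(\vartheta-x+o(1))q_2,\qquad E\Delta q_2=2(\vartheta-x+o(1))q_3+x^2q_2^2,$$

*and $E(\Delta q_i)^2\le CKq_{i+1}^2$ for $i=1,2$.*

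*Proof.* Put $A=(M-\vartheta I)^{-1}$, $Z_i=z^TA^iz$, and $D=t+Z_1\ge\delta$. We have $\|A\|_{\rm op}\le C/\sqrt n$ and $\operatorname{tr}A^i=q_i+(i\vartheta+o(1))q_{i+1}$. The Sherman–Morrison formula gives

$$\Delta q_1=\operatorname{tr}A-q_1-\frac{Z_2}{D},\qquad \Delta q_2=\operatorname{tr}A^2-q_2-\frac{2Z_3}{D}+\frac{Z_2^2}{D^2}.$$

By Lemma A.2,

$$\|Z_i\|_2\le C\sqrt K\,q_i,\qquad \|D^{-1}-x\|_2\le C\sqrt{Kq_2}. \tag{A.1}$$

Since $K/\sqrt n\to0$, it follows that $E(Z_i/D)=(x+o(1))q_i$. Using $q_2^2\le q_1q_3$, we also get

$$\|Z_2/D-xq_2\|_2\le C(K\|A\|_{\rm op}q_3)^{1/2}+o(q_2)=o(\sqrt{q_3}).$$

Hence $E(Z_2^2/D^2)=x^2q_2^2+o(q_3)$, which proves the formulas for the means. The second moment bounds follow from (A.1) and $Z_2^2\le Z_1Z_3\le DZ_3$. □

Now fix $\kappa$ with $t=1-u(\kappa)\ge\delta$. Let $Q$ be the matrix of $J_\kappa$ in the orthonormal basis, so that $S_\kappa=(I+Q)^{-1}$. With $z_i$ denoting the basis at the $i$th observation, define

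$$M_k=nQ+(n-k)I+t^{-1}\sum_{i\le k}z_iz_i^T,\qquad 0\le k\le n.$$

Expectations of increments below are conditional on the preceding observations.

**Lemma A.4.** *With probability tending to one, $M_k\succeq(\delta n/8)I$ for all $k\le n$.*

*Proof.* Put $\vartheta=(2-t/2)^{-1}$, $\vartheta_1=(2-3t/4)^{-1}$, and

$$\tilde M_k=nQ+(n/2-\vartheta k)I+t^{-1}\sum_{i\le k}z_iz_i^T.$$

Since $M_k-\tilde M_k\succeq(\vartheta-1/2)nI\succeq(\delta n/8)I$, it suffices to show that every $\tilde M_k$ is positive definite.

Let $q_i(k)=\operatorname{tr}\tilde M_k^{-i}$. Initially $t+q_1\le2-t$ and $nq_2\le4-4t$. Stop when $t+q_1>2-3t/4$ or $nq_2>30/\delta^2$. Before stopping, the smallest eigenvalue is at least $c\sqrt n$, so the next matrix is positive definite. Lemma A.3 applies, with $x\ge\vartheta_1\ge\vartheta+c$.

The drift of $q_1$ is nonpositive and its total conditional variance is $O(K/n)$. By Kolmogorov's inequality, the first stopping condition occurs with probability $o(1)$.

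For $q_2$, use $q_3\ge q_2^2/q_1\ge xq_2^2$ to obtain

$$E\Delta q_2\le-cq_3+2(\vartheta_1-x)xq_2^2+x^2q_2^2\le-cq_3+\vartheta_1^2q_2^2.$$

Because $q_3\le q_2^{3/2}$, the conditional variance of $n\Delta q_2$ is at most $(CK/\sqrt n)\,nq_3$.

Dubins and Savage [27] proved the following. A martingale starting at zero, with accumulated conditional variance $V_k$, ever reaches $c_1+c_2V_k$ with probability at most $(1+c_1c_2)^{-1}$. Apply this to the martingale part of $nq_2$, with $c_1=t$ and $c_2$ a small multiple of $\sqrt n/K$. The term $c_2V_k$ is absorbed by the negative drift. So, with probability tending to one, up to and including the stopping time,

$$nq_2(k)\le4-3t+\frac{\vartheta_1^2}{n}\sum_{i<k}\{nq_2(i)\}^2.$$

We have $(4-3t)\vartheta_1^2\le1-9t^2/64$. Induction on $k$, by comparison with $y'=\vartheta_1^2y^2$, gives

$$nq_2(k)\le\frac{4-3t}{1-(4-3t)\vartheta_1^2k/n}<\frac{30}{\delta^2}.$$

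Thus the second stopping condition also has probability $o(1)$. □

*Proof of Theorem 1.* Put $r=R(\kappa)+\omega^\beta$. Then $r\le C$, $nr\to\infty$, and $v\le Cr$. Stop all processes when the bound of Lemma A.4 first fails. We add further stopping conditions below. In each case the estimate obtained holds uniformly up to the stopping time, and it shows that the condition occurs with probability $o(1)$.

*The traces.* Let $q_i(k)=\operatorname{tr}M_k^{-i}$, so that $q_{i+1}\le Cq_i/n$. Stop if $q_1>2$, and apply Lemma A.3 with $\vartheta=1$. Since $q_1(0)=1-t$, we have $|1-x|\le C|q_1-q_1(0)|$. The inequalities of Kolmogorov and Gronwall give $\max_k|x-1|=o_P(1)$. We may therefore stop if $|x-1|$ exceeds a deterministic sequence tending slowly to zero.

Stop also if $nq_2>2v/\delta$. Now $nq_2(0)=v$, $E\Delta q_2=q_2^2+o(q_2/n)$, and the martingale part of $nq_2$ has variance $O(Kv^2/n)$. The same two inequalities give

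$$nq_2(k)=\frac{v}{1-kv/n}+o_P(v). \tag{A.2}$$

*The loss.* Let $\hat s_k$ minimize

$$t^{-1}\sum_{i\le k}\{Y_i-s(X_i)\}^2+nJ_\kappa(s)+(n-k)\|s-f\|^2,$$

and put $\mathcal L_k=\|\hat s_k-f\|^2$. Then $\hat s_0=f_\kappa$, and $\hat s_n=\hat f_\lambda$ by (4). Stop if $\mathcal L_k>2r$.

Let $f_{\mathcal S}$ be the orthogonal projection of $f$ on $\mathcal S$, and let $e_k$ be the coefficient vector of $\hat s_k-f_{\mathcal S}$. For the next observation, use $A=(M_k-I)^{-1}$, $Z_2$, and $D$ as in Lemma A.3, and put

$$e=e_k+Ae_k,\qquad h=(f-f_{\mathcal S})(X)-z^Te,\qquad U=e^TAz.$$

The normal equations give $e_{k+1}=e+Az(\varepsilon+h)/D$. Hence

$$\mathcal L_{k+1}-\mathcal L_k=2e^TAe+\frac{2U(\varepsilon+h)}{D}+\frac{(\varepsilon+h)^2Z_2}{D^2}+O(r/n^2). \tag{A.3}$$

We have $\|A\|_{\rm op}\le C/n$, $q_2\le Cr/n$, $E(zh)=-e$, and $Eh^2=\mathcal L_k+O(r/n)$. Lemma A.2 and (A.1) give

$$\|U\|_4\le\frac{CK^{1/4}\sqrt r}{n},\qquad \|h\|_4\le C(Kr)^{1/4},\qquad \Big\|\frac{Z_2}{D^2}-x^2\operatorname{tr}A^2\Big\|_2\le\frac{C\sqrt{Kr}}{n^{3/2}}.$$

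By Hölder's inequality, replacing $Uh/D$ by $xUh$, and $h^2Z_2/D^2$ by $x^2h^2\operatorname{tr}A^2$, changes (A.3) by at most $CKrn^{-3/2}=o(r/n)$ in conditional $L^1$. The resulting terms behave as follows.

- The mean of $2xUh$ is $-2xe^TAe$, which cancels the first term of (A.3) up to $o(r/n)$. Its variance is at most $CKr^{3/2}/n^2$.
- The term $x^2h^2\operatorname{tr}A^2$ has mean $\mathcal L_kq_2+o(r/n)$ and variance at most $CKr^3/n^2$.
- The terms containing $\varepsilon$ have total mean $\sigma^2q_2+o(r/n)$, by (A.1). Their variance is at most $Cr/n^2$, since $Z_2/D\le C/n$.

The variances sum to at most $C(r+Kr^{3/2})/n=o(r^2)$. Therefore

$$\mathcal L_k=B+\sum_{i<k}(\sigma^2+\mathcal L_i)q_2(i)+o_P(r).$$

By (A.2) and Gronwall's inequality, $\mathcal L_k=(\sigma^2+B)/(1-kv/n)-\sigma^2+o_P(r)$. The leading term increases to $R(\kappa)\le r$ at $k=n$. This proves the first assertion. Since the loss is nonnegative, the second follows by applying the first to a sequence that nearly minimizes the MISE. □

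*Proof of Theorem 2.* Take $L=\lceil\omega^{-c_0}\rceil$, with $c_0>0$ so small that $L<K$ and $\omega L+\bar\kappa^2L^{4m}=o(\omega^\beta)$. By Lemma A.1,

$$\eta:=\|H(\Sigma-I)\|_{\rm op}+\bar\kappa\max_j\rho_{jL}=O(n^{-c}). \tag{A.4}$$

Define a second inner product, marked by a prime, by replacing $\Sigma$ with $\Sigma'=(I-H)\Sigma(I-H)+H$. Since $\|\Sigma-\Sigma'\|_{\rm op}\le2\eta$, the two norms agree up to a factor $1+O(\eta)$.

The eigenvalues of $S_\kappa$ are the minimax values of $\|s\|^2/\{\|s\|^2+J_\kappa(s)\}$, so they change by factors $1+O(\eta)$. For the primed norm they consist of the $w_{jk}$ with $L<k\le N$ and of $dL+1$ numbers in $[0,1]$. Thus

$$u=(1+O(\eta))u^\circ+O(\omega L),\qquad v=(1+O(\eta))v^\circ+O(\omega L). \tag{A.5}$$

Let $\tilde f_\kappa$ be the population fit for the primed norm, and put $g=f_\kappa-\tilde f_\kappa$. The normal equations give $\langle f-f_\kappa,g\rangle-\langle f-\tilde f_\kappa,g\rangle'=J_\kappa(g)\ge0$. Hence

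$$\|g\|^2\le\langle f-\tilde f_\kappa,g\rangle-\langle f-\tilde f_\kappa,g\rangle'\le C\eta\|f-\tilde f_\kappa\|'\,\|g\|.$$

The primed problem splits into the coordinates $k>L$ and $k\le L$. Therefore

$$B=(1+O(\eta))(B^{\rm high}+B^{\rm low}),\qquad B^{\rm high}=\sum_j\sum_{k>L}(1-w_{jk})^2\theta_{jk}^2,\qquad B^{\rm low}\ge0. \tag{A.6}$$

On the low coordinates the error vector is $(\Sigma_{\rm low}+P)^{-1}P\theta_{\rm low}$, where $P=\operatorname{diag}(\kappa_j\rho_{jk})$. Thus $B^{\rm low}\le C\max_j(\kappa_j\rho_{jL})^2$.

In case (a), $B^{\rm low}=o(\omega^\beta)$ and $B^{\rm high}\le B^\circ$. In case (b), $B^\circ(\kappa')\le B^{\rm high}(\kappa)+C\bar\kappa^2L^{4m}$. By Lemma A.1, passing from $\kappa$ to $\kappa'$ increases $u^\circ$ and $v^\circ$ by at most $C\omega\bar\kappa^{-1/(2m)}=C\bar\kappa^2$. Both claims now follow from (A.5) and (A.6), because the denominators $1-v$ and $1-v^\circ$ are bounded away from zero and differ by $o(1)$. □

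*Proof of Theorem 3.* Keep $L$, $H$, and $\eta$ from the preceding proof, and put $r=R^*+\omega^\beta\le C$.

*The bases.* Each B-spline Gram matrix is banded, with eigenvalues of order $1/K$. Its empirical entries are averages of variables in $[0,1]$ with variance $O(1/K)$. Bernstein's inequality and a union bound show that, with probability tending to one, all empirical second moments on $V$ have relative error $O(\ell\sqrt{K/n_0})=O(n^{-1/5})$. Minimizing over additive constants gives the same bound for variances. We condition on a first batch with this property.

Choose a point with $u\le1-\delta$ and $R\le R^*+1/n$. Truncate it at $\bar\kappa$ and round each coordinate up to $\mathcal G$. Rounding decreases $w_{jk}$. It either multiplies $1-w_{jk}$ by at most $e^{1/\ell}$ or leaves it $o(1/n)$. By Theorem 2(b), the resulting point $\kappa^*$ satisfies

$$u^\circ(\kappa^*)\le1-\delta/2,\qquad R^\circ(\kappa^*)\le R^*+o(r). \tag{A.7}$$

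Write $\theta^\perp=(I-\Pi)\theta$. For scalars, $(1-w)^2\theta^2+w^2/n\ge\frac12\min(\theta^2,1/n)$. So (A.7) gives

$$|\theta^\perp|^2+\sum_j\sum_{k\le N}\min(\theta_{jk}^2,1/n)\le Cr. \tag{A.8}$$

*The pilot.* For a fixed $b$, padded with zeros, put $\Delta=\theta-b$. The vector $\zeta(y-\zeta^Tb)$ has mean $\Pi\Sigma\Delta$ and second moment matrix

$$\Omega=(\sigma^2+\Delta^T\Sigma\Delta)\,\Pi\Sigma\Pi+\Xi,\qquad \|\Xi\|_F\le CK|\Delta|(1+|\Delta|). \tag{A.9}$$

Indeed, for symmetric $A$, $\operatorname{tr}(A\Xi)$ is the covariance of $\zeta^TA\zeta$ with the squared noiseless residual, and Lemma A.2 applies.

Consider an update with $|\Delta|\le C_1\ell$, and put $\xi=\hat\gamma-\Pi\Sigma\Delta$. The groups have size of order $n/\ell^6$. The inequalities of Chebyshev and Hoeffding give $|\xi_i|\le C\ell^3\sqrt{\Omega_{ii}/n}$, except with conditional probability $e^{-\ell^2/8}$. We may assume this for all coordinates and all updates.

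Write $\xi=\xi'+\xi''$, where $\xi'$ is $\xi$ clipped coordinatewise at $\pm\ell^5/\sqrt n$. If $\xi''_i\ne0$, then $\Omega_{ii}\ge c\ell^4$, and (A.9) gives $\Omega_{ii}\le2\Xi_{ii}\le\Xi_{ii}^2$. Therefore

$$|\xi''|\le C\ell^3\|\Xi\|_F/\sqrt n\le n^{-a/2}|\Delta|.$$

Before thresholding, the updated vector is

$$\Pi\theta+\xi'/\ell-(I-\Pi\Sigma\Pi/\ell)\Pi\Delta+(\Pi\Sigma\theta^\perp+\xi'')/\ell.$$

Soft thresholding is nonexpansive. Applied to $\Pi\theta+\xi'/\ell$, it estimates each $\theta_{jk}$ with error at most $\min(|\theta_{jk}|,2\ell^4/\sqrt n)$. By (A.8) and $|\theta|\le C$, the new error $\Delta^+$ satisfies

$$|\Pi\Delta^+|\le(1-c/\ell)|\Pi\Delta|+C\min(1,\ell^4\sqrt r).$$

For a large constant $C_1$, induction preserves $|\Delta|\le C_1\ell$. On the low coordinates we also have

$$|(I-H)\Delta^+|\le(1-c/\ell)|(I-H)\Delta|+\eta|\Delta|+|\xi''|+2\ell^4\sqrt{\omega L}.$$

The last three terms are $O(n^{-c})$. Iterating both recursions and using (A.4), we find that, with probability tending to one, the final pilot satisfies

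$$|\Delta|\le C\ell^5\sqrt r,\qquad |(\Sigma-I)\Delta|=O(n^{-c}). \tag{A.10}$$

We condition on such a pilot.

*The criterion.* The vectors $b+\gamma^{(i)}$, $i=1,2$, have mean $\tilde\theta=\Pi\theta+\Pi(\Sigma-I)\Delta$. Their errors $\xi^{(i)}$ are independent, with covariance at most $\Omega/n_0$.

Let $W=\operatorname{diag}(w_{jk})$, and let a subscript $j$ denote the block of spline coordinates of component $j$. Put $\tilde B_j=|(I-W_j)\tilde\theta_j|^2$. On $\mathcal G^d$, (A.4) gives $\|(I-W)(\Sigma-I)\|_{\rm op}\le C\eta$. By (A.10), uniformly on $\mathcal G^d$,

$$\sum_j\tilde B_j=B^\circ-|\theta^\perp|^2+o(B^\circ+r). \tag{A.11}$$

Next, $\hat B_j=\tilde B_j+\xi_j^{(1)T}\xi_j^{(2)}+\mathcal E_j$, where

$$\mathcal E_j=\tilde\theta_j^T(I-W_j)^2\big(\xi_j^{(1)}+\xi_j^{(2)}\big)-\xi_j^{(1)T}(2W_j-W_j^2)\xi_j^{(2)}.$$

With $\pi_j=\|\Omega_{jj}\|_{\rm op}/n_0$,

$$E\mathcal E_j^2\le2\pi_j\tilde B_j+4n\pi_j^2v_j\le C(n^{-1}+n\pi_j^2)(\tilde B_j+v_j).$$

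Use $|\mathcal E|\le q/\ell+\ell\mathcal E^2/q$ with $q=\tilde B_j+v_j$. Simultaneously for all $\kappa\in\mathcal G^d$,

$$\sum_j|\mathcal E_j(\kappa_j)|\le\frac1\ell\sum_j(\tilde B_j+v_j)(\kappa_j)+\ell\sum_j\sum_{g\in\mathcal G}\frac{\mathcal E_j(g)^2}{(\tilde B_j+v_j)(g)}. \tag{A.12}$$

The last term does not depend on $\kappa$. By (A.9) and (A.10), its expectation is at most

$$\ell^C(d+\|\Xi\|_F^2)/n\le\ell^C(\omega+K^2r/n)=o(r).$$

The variable $\xi^{(1)T}\xi^{(2)}$ has variance at most $\|\Omega\|_F^2/n_0^2\le\ell^C(dK+K^2)/n^2\to0$. The variables $(\Pi\Sigma\Delta)^T\xi^{(i)}$ and the mean squared residual have variances at most $\ell^CK/n\to0$. Hence, by (A.10),

$$\hat\sigma^2=\sigma^2+\Delta^T\Sigma\Delta-|\Pi\Sigma\Delta|^2+o_P(1)=\sigma^2+|\theta^\perp|^2+o_P(1).$$

Together with (A.11) and (A.12), this shows that the numerator of $\hat F$ is $\sigma^2+c_n+B^\circ+o_P(1)(B^\circ+v^\circ+r)$. Here $c_n=o_P(1)$ does not depend on $\kappa$. It may be much larger than $r$, but it affects comparisons only through $c_nv^\circ$. Thus, uniformly over grid points with $u^\circ\le1-\delta/3$,

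$$\hat F(\kappa)=\sigma^2+c_n+R^\circ(\kappa)+o_P(1)\{R^\circ(\kappa)+r\}. \tag{A.13}$$

*The minimization.* For large $\nu$, all minimizers of (6) equal $\bar\kappa$, where $u^\circ=o(1)$. So $\kappa[\tau]$ is well defined. One move changes $u^\circ$ by at most $N/n$, and hence $u^\circ(\kappa[\tau])\le1-\delta/2+N/n$.

Either $\nu=0$ or $u^\circ(\kappa[\tau])\ge u^\circ(\kappa^*)$. In both cases, summing (6) shows that $\sum_j\hat B_j+\tau v^\circ$ is no larger at $\kappa[\tau]$ than at $\kappa^*$. With $\tau^+=\hat F(\kappa[\tau])$ and $\tau^*=\hat F(\kappa^*)$, this says

$$(\tau^+-\tau)\{1-v^\circ(\kappa[\tau])\}\le(\tau^*-\tau)\{1-v^\circ(\kappa^*)\}.$$

If $\tau>\tau^*$, it follows that $\tau^+-\tau^*\le(1-\delta/2)(\tau-\tau^*)$. The initial gap is $O_P(1)$, so $\hat F(\hat\kappa)\le\tau^*+o_P(1/n)$. By (A.7) and (A.13),

$$R^\circ(\hat\kappa)\le R^*+o_P(r).$$

*The final fit.* At sample size $n_1$, the effective parameter of $\hat\lambda$ is $\chi\hat\kappa$, where

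$$\chi\{n_1-nu(\chi\hat\kappa)\}=n_1-nu^\circ(\hat\kappa).$$

Since $u$ is decreasing, $\chi$ lies between $1$ and $\{n_1-nu^\circ(\hat\kappa)\}/\{n_1-nu(\hat\kappa)\}$. This ratio is $1+o(1)$ by Theorem 2. Multiplying $\hat\kappa$ by $\chi$ therefore changes every $w_{jk}$ and $1-w_{jk}$ by a factor $1+o(1)$.

Theorem 2(a), with $\delta/4$ in place of $\delta$, now gives $R(\chi\hat\kappa)\le R^*+o_P(r)$. Replacing $n$ by $n_1$ in (3) changes this by a factor $1+o(1)$. Theorem 1 holds along every deterministic sequence, hence uniformly. We may thus apply it conditionally on the reserved observations, which gives $\|\hat f-f\|^2\le R^*+o_P(r)$. The last assertion of Theorem 1 then gives (8).

*The cost.* In the B-spline basis, each observation requires $O(d)$ operations. Changes of basis and all calculations on the grid take at most $dK^2\ell^C=o(nd)$ operations. □

*Proof of Corollary 4.* Take $L=\lceil\omega^{-c_0}\rceil$, so that $L<K$ and $\omega L=o(\omega^\beta)$. The proof of Theorem 1 applies to any positive semidefinite penalty matrix.

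For the modified penalty, $B^{\rm low}=0$ and $B^\circ=B^{\rm high}$, and the second term of (A.4) vanishes. Modifying the penalty and truncating $\kappa$ at one does not increase $B^{\rm high}$, and it increases $u^\circ$ and $v^\circ$ by $O(\omega L)$. Thus (A.5) and (A.6) give Theorem 2(a) for the modified penalty. They also give Theorem 2(b) with the modified $R^\circ$ and the original $R$. Both remainders are $O(\omega L)$. The proof of Theorem 3 now applies unchanged, since $\ell^C\omega=o(\omega^\beta)$. □

*Proof of Proposition 7.* Let $G\sim N(0,\Gamma)$ be the latent Gaussian vector, and let $\mathsf h_k$ be the normalized Hermite polynomials. Conditions (A2) and (A3) are essentially known; see Guo and Zhang [28] and Amit [29]. We include the arguments.

Write $g_j(X_j)=\sum_{k\ge1}g_{jk}\mathsf h_k(G_j)$. Then $\|\sum_jg_j\|^2=\sum_kg_{\cdot k}^T\Gamma^{\circ k}g_{\cdot k}$, where $\Gamma^{\circ k}$ is the entrywise power. Schur's product theorem gives $\Gamma^{\circ k}\succeq cI$, which proves (A2).

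For (A3), put $\mathbf n_j=\Gamma^{-1/2}\mathbf e_j/|\Gamma^{-1/2}\mathbf e_j|$, where $\mathbf e_j$ is the $j$th unit vector. Then $\sum_j\mathbf n_j\mathbf n_j^T\succeq cI$. On the $k$th Hermite chaos of $\Gamma^{-1/2}G$, conditioning on $(G_l)_{l\ne j}$ acts as

$$P_j=(I-\mathbf n_j\mathbf n_j^T)^{\otimes k}\preceq(I-\mathbf n_j\mathbf n_j^T)\otimes I^{\otimes(k-1)}.$$

Hence $\sum_j(I-P_j)\succeq cI$ for every $k\ge1$, which is (A3).

For (A4), the coefficients of $\mathsf h_k$ in $(\psi_j)_j$ form the vector $(\Gamma^{\circ k}-I)g_{\cdot k}$. The off-diagonal entries of $\Gamma$ have modulus at most some fixed $\varrho\in(0,1)$, and its rows have bounded length. Thus $\|\Gamma^{\circ k}-I\|_{\rm op}\le C\varrho^k$.

The square root of the infimum in (A4) is a seminorm $\mathcal K$, and $\mathcal K(\mathsf h_k)\le1$. Multiply $\mathsf h_k$ by a piecewise linear cutoff equal to one on $[-T,T]$ and zero outside $[-T-1,T+1]$. On its support, $dG_j/dX_j\le Ce^{T^2}$. Since $\|\mathsf h_k\|_4\le3^{k/2}$ and $\|\mathsf h_k'\|_2=\sqrt k$, the choice $T^2=\frac12\log L$ gives

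$$\mathcal K(\mathsf h_k)\le C3^{k/2}e^{-T^2/8}+C\sqrt k\,e^{T^2}/L\le C2^kL^{-1/16}.$$

Choose $q\in(0,1)$ with $2^q\varrho<1$. Then $\mathcal K(\mathsf h_k)\le C2^{qk}L^{-q/16}$. Minkowski's inequality gives (A4) with $\alpha=q/16$. □

*Proof of Proposition 8.* Take $K=\lfloor n^{1/3}\rfloor$, $d=\lfloor\gamma n/N\rfloor$, and normal errors with $\sigma=(1-\gamma)^2/12$. Let $g$ be the rescaled Legendre polynomial of degree $p+1$ on every knot interval, normalized so that $\|g\|=1$. It is bounded and orthogonal to $V$. Put $f_j=d^{-1/2}(\phi_{jN}+g)$. The assumptions hold, and independence gives $B=B^\circ\in[1,2]$ and $v=v^\circ+1/n$.

Compare the minimizer of $B_j+\sigma^2v_j$ with $\kappa_j=0$. This gives $(1-w_{jN})^2\le\sigma^2dN/n\le\sigma^2$, so $\kappa_j\rho_{jN}\le2\sigma$. The minimizer is positive, because the derivative at zero is negative.

Since $1-u\ge(1-\gamma)/2$ everywhere, the effective parameter of $\lambda^{\rm uni}$ satisfies $\kappa_j\rho_{jN}\le(1-\gamma)/3$. At that parameter, $1-v\le2(1-\gamma)$ for large $n$, and so $R\ge1/\{2(1-\gamma)\}$. On the other hand, $R^*\le R(1,\dots,1)\le2+o(1)$. Theorems 1 and 3 complete the proof. □
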